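# A Square-Root Law for the Value of Search in Capacity Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much is gained by searching over capacity expansions in a residency match. A policymaker adds $B$ seats so as to minimize the residents' total rank under deferred acceptance. We study the classical random market, with $H$ hospitals of a fixed capacity, as many residents as seats, and independent uniform preferences. For $1\le B\le H/\mathrm{polylog}\,H$, the seats lower the expected total rank by at least $(1-o(1))H\ln(B+1)$. We prove that placing them optimally, rather than at $B$ hospitals chosen in advance, is worth only $\tilde\Theta(\sqrt{HB})$. In expectation, the two matchings also agree on all but $\tilde O(\sqrt{HB})$ residents. The law fails, already for one seat, when the hospitals share a common ranking.

## 1 Introduction

This paper studies how much it matters where extra seats are placed in a two-sided matching market. Bobbio et al. [2021] introduced the problem of allocating $B$ extra seats so that the deferred acceptance (DA) algorithm gives the residents the smallest total rank. With $D$ residents, it is NP-hard to approximate within a factor $(D/2)^{(1-\varepsilon)/2}$ [Bobbio et al., 2022]. Several related objectives are hard as well [Chen and Csáji, 2023].

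Abe, Komiyama and Iwasaki [2022] arrange the expansions as the leaves of a tree and explore it by Monte Carlo tree search. Their method can be stopped at any time, and they test it on random preferences. This suggests a basic question: *how much better is the best leaf than a first leaf chosen without looking at the preferences?*

We answer this question, up to logarithmic factors, for balanced random markets with $H$ hospitals of fixed capacity. The difference in expected total rank is $\tilde\Theta(\sqrt{HB})$. With unit capacities, the expected optimum is
$$H\sum_{j=B+1}^{H}\frac1j-\tilde\Theta(\sqrt{HB}).$$
Thus one seat is worth about $H$, whereas the choice of its location is worth about $\sqrt H$.

The total rank under a one-seat expansion fluctuates on the scale $H$, so concentration and a union bound cannot give this precision. We show instead that the expansions fluctuate together. Every proposal made under an expansion is also made by the unexpanded, round-by-round DA, after only slightly more work.

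Random markets with exogenous capacities have a large literature. Wilson [1972] and Knuth [1976] related DA to coupon collecting, and we use their coupling. Ortega [2026] applies it to bounded capacities. Ashlagi, Kanoria and Leshno [2017] found the average rank under a given surplus of seats and showed that the stable matchings of such a market nearly coincide; see also Pittel [2017] and Cai and Thomas [2019]. These results concern one capacity vector at a time. To our knowledge, the optimum over capacity vectors chosen after seeing the preferences has not been analyzed in this model.

## 2 Problem Setup

There are $H$ hospitals of capacity $q$ and $D=qH$ residents, where $q\ge1$ is fixed. Every agent ranks the whole other side, and the rankings are independent and uniform.

An *expansion* is a vector $t$ of nonnegative integers, one per hospital, with size $|t|=\sum_h t_h$. Let $M_t$ be the resident-optimal stable matching for the capacities $q+t_h$. With first choices having rank 1, put
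$$F(t)=\sum_d \mathrm{rank}_d(M_t(d)),\qquad \mathrm{OPT}=\min_{|t|\le B}F(t)=F(t^*).$$
Resident-proposing DA finds $M_t$, and its set of proposals $P_t$ does not depend on the order of execution. We have $F(t)=|P_t|$, and $F$ is nonincreasing in $t$ [Gale and Shapley, 1962; Roth and Sotomayor, 1990].

Our benchmark is a coupon collector. Draw hospitals independently and uniformly, and let a draw fill one of its hospital's $q$ seats if one is vacant. Let $T_b$ be the first time at which $b$ seats are vacant, and put $\gamma_b=\mathbb E T_b$. Since $j$ vacant seats lie in between $j/q$ and $j$ hospitals,
$$H/j\le\gamma_{j-1}-\gamma_j\le qH/j. \tag{1}$$

Throughout, $H$ is large, constants may depend on $q$, and
$$K=\lceil\ln^3H\rceil,\qquad 1\le B\le H/K^{13}.$$
The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $K$, which we do not optimize. "With high probability" (whp) means with probability $1-H^{-\omega(1)}$. Since $F$ and $\mathbb E T_0^2$ are polynomially bounded, the exceptional events contribute $o(1)$ to our expectations.

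When balls are thrown independently into bins, the indicators of the bins being hit are negatively associated. Exponential moments of their sums are therefore at most those of independent indicators [Dubhashi and Ranjan, 1998].

## 3 Method

The method we analyze does no search. It fixes $B$ distinct hospitals in advance, gives each one seat, and runs DA once. We call such a $t$ a *spread expansion*.

**Theorem 1** (Square-root law).

(a) $\gamma_B-3K^6\sqrt{HB}\ \le\ \mathbb E\,\mathrm{OPT}\ \le\ \gamma_B-\sqrt{HB}/(50K^2)$.

(b) Every spread expansion satisfies $\mathbb E[F(t)-\mathrm{OPT}]\le 4K^6\sqrt{HB}$. Every fixed expansion of size at most $B$ satisfies $\mathbb E[F(t)-\mathrm{OPT}]\ge\sqrt{HB}/K^3$.

(c) Whp, simultaneously for all $t$ with $|t|\le B$, the matchings $M_t$ and $M_{t^*}$ differ on at most $F(t)-\mathrm{OPT}+K^6\sqrt{HB}$ residents.

This section proves the structural result behind the theorem, and Section 4 completes the proof.

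### 3.1 Set representation of expansions

A *state* $P$ is a set of resident–hospital pairs that consists of a nonempty initial segment of each resident's list. It is *short* if all segments have length at most $K$.

Let $n_h(P)$ be the number of pairs at hospital $h$. The hospital *holds* its best $\min(q,n_h(P))$ pairs. Holding always refers to the original capacity $q$. Let $R(P)$ be the set of pairs that are not held, and let $N(P)$ be the set of pairs that are not last in their segment. Define
$$\delta(P)=R(P)\,\triangle\,N(P),\qquad z(P)=\sum_h\,(q-n_h(P))_+ .$$
The number of vacancies $z(P)$ can only decrease as $P$ grows.

A state is *consistent* if $N(P)\subseteq R(P)$. In that case $\delta(P)$ consists of the last pairs of the residents who are not held, so $|\delta(P)|=z(P)$. Each $P_t$ is consistent, and $z(P_t)\le|t|$.

Part (c) of the next proposition is a quantitative form of the classical opposition of interests between two stable matchings [Knuth, 1976].

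**Proposition 2** (Two states). Let $P,P'$ be consistent. Put $U=P\cup P'$, $I=P\cap P'$ and $s=|\delta(P)\cap N(P')|$.

(a) $U$ is consistent and $|\delta(U)\triangle\delta(P)|\le2s$.

(b) $|\delta(I)\triangle\delta(P')|\le3s$.

(c) At most $s$ hospitals both hold in $P$ a pair outside $P'$ and hold in $P'$ a pair outside $P$.

*Proof.* Write $R,N$ and $R',N'$ for the sets of $P$ and $P'$. Then
$$N(U)=N\cup N',\quad N(I)=N\cap N',\quad R(U)\supseteq R\cup R',\quad R(I)\subseteq R\cap R'.$$

(a) These relations show that $U$ is consistent and that $\delta(P)\setminus\delta(U)=\delta(P)\cap N'$. Since $z(U)\le z(P)$, the set $E=\delta(U)\setminus\delta(P)$ has at most $s$ elements.

(b) Convexity of $x\mapsto(x-q)_+$ gives $|R(U)|+|R(I)|\ge|R|+|R'|$. Hence
$$|(R\cap R')\setminus R(I)|\le|R(U)\setminus(R\cup R')|\le|E|\le s.$$
So $\delta(I)$ differs in at most $s$ elements from
$$(R\cap R')\setminus(N\cap N')=(\delta(P)\cap N')\cup(\delta(P')\cap R).$$
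This set arises from $\delta(P')$ by adding $s$ elements and removing $\delta(P')\setminus R$, which is contained in $E$.

(c) Let $G=U\setminus(R\cup R')$. The set $R\cup R'$ contains the disjoint sets $N(U)$ and $\delta(P)\setminus N'$. Hence $|G|\le D-z(P)+s$, which is $s$ more than the number of pairs held in $P$.

Fix a hospital. Suppose that in $P$ it holds $a$ pairs of $I$ and $x$ others, and that in $P'$ it holds $a'$ pairs of $I$ and $x'$ others. It then has $\min(a,a')+x+x'$ pairs in $G$. If $a\le a'$, this number is $(a+x)+x'$. If $a>a'$, the hospital is full in $P'$, and the number is $q+x\ge(a+x)+x$. Summing over hospitals gives $\sum\min(x,x')\le s$. ∎

### 3.2 Ordering proposals

Let $A_r$ be the state after $r$ rounds of DA without expansion. Thus $A_1$ consists of the first choices, and $A_{r+1}$ adds the successor of every pair in $\delta(A_r)$. These states are consistent, and $|A_{r+1}|-|A_r|=z(A_r)$.

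For an expansion $t$, put
$$m_r=|P_t\setminus A_r|,\qquad a_r=m_r-m_{r+1}=|\delta(A_r)\cap N(P_t)|.$$
Then
$$a_r=0\ \Longrightarrow\ m_r=0. \tag{2}$$
To see this, run DA under $t$ and consider its first proposal outside $A_r$, if there is one. That resident's previous proposal was outranked by at least $q$ proposals already made, all of which lie in $A_r$. It therefore belongs to $\delta(A_r)\cap N(P_t)$. In particular, the final state $A_\infty$ contains every $P_t$.

Following Wilson and Knuth, give each resident an infinite sequence of independent uniform *draws* of hospitals, and let her list be their order of first appearance. To propose, she reads draws until a new hospital appears. The other draws are *repeats*.

A *run* executes DA one proposal at a time, in an order that depends only on what has been revealed. Its draws, in order of use and continued by fresh draws, form an independent uniform sequence, the *tape*. Repeats go to full hospitals, so the run reaches $z=b$ at time $T_b$ of its tape.

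**Proposition 3** (Typical runs). In any given run without expansion, the following hold whp.

(a) No resident reads more than $K$ draws, no hospital receives more than $K$ draws, and at most $K^2$ draws are repeats.

(b) $T_B-T_{KB}>2D$.

The proof is in Appendix A. By (a), whp every state contained in $A_\infty$ is short.

### 3.3 Containment of all expansions

The next proposition says that a state cannot be far ahead of $A_v$ for some residents and far behind it for others.

**Proposition 4** (Lead and lag). Whp the following holds for all rounds $u\le v$, both choices $Z\in\{\emptyset,\delta(A_u)\}$, and all integers $k\ge1$. If a short consistent state $P'\supseteq A_u$ satisfies
$$|\delta(P')\triangle Z|\le k,\qquad|\delta(A_v)\cap N(P')|\le k,\qquad|A_v\setminus P'|\ge2Kz(A_v),$$
then
$$|A_v\setminus P'|\cdot\min(|P'\setminus A_v|,H)\le K^6Hk.$$

The proof is in Appendix B. We apply the proposition once to make the lead of $P_t$ small, and then repeatedly to remove it.

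**Theorem 5** (Containment). Whp the following holds for all integers $1\le b\le H/K^5$ and all $t$ with $|t|\le b$. If $z(A_r)\le b$ and $|A_r|\ge F(t)$, then some round $r'$ satisfies
$$P_t\subseteq A_{r'}\qquad\text{and}\qquad|A_{r'}|\le|A_r|+K^5\sqrt{Hb}.$$

*Proof.* Put $\Delta=K^4\sqrt{Hb}$. Let $r_0=r$, and let $r_{i+1}$ be the first round with $|A_{r_{i+1}}|\ge|A_{r_i}|+\Delta$. Block $i$ consists of the rounds from $r_i$ to $r_{i+1}-1$. A round adds at most $b$ pairs, so each block has at least $\Delta/b$ rounds and adds at most $2\Delta$ pairs.

We use $1+3\lceil\log_2H\rceil$ blocks, which add at most $K\Delta$ pairs in total. If DA ends before they are complete, its last round serves as $r'$.

First apply Proposition 4 with $u=1$, $v=r_1$, $Z=\emptyset$, $P'=P_t$ and $k=b$. Since $|A_{r_1}\setminus P_t|\ge\Delta\ge2Kb$, we get
$$\min(m_{r_1},H)\le K^6Hb/\Delta=\Delta/K^2<H.$$
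Hence $m_{r_1}\le\Delta/K^2<H$.

Now let $i\ge1$ and $m=m_{r_i}$. The numbers $a_j$ with $j\ge r_i$ sum to at most $m$. So there are a round $u$ in block $i$ and a round $v$ in block $i+2$ with $a_u,a_v\le mb/\Delta$. If $a_v=0$, then $m_v=0$ by (2). Otherwise take
$$P'=P_t\cup A_u,\qquad Z=\delta(A_u),\qquad k=\max(2a_u,a_v)\le2mb/\Delta.$$
By Proposition 2(a), $P'$ is consistent and $|\delta(P')\triangle Z|\le k$. Since $N(A_u)$ is disjoint from $\delta(A_v)$, we have $|\delta(A_v)\cap N(P')|=a_v\le k$. Block $i+1$ lies between $u$ and $v$, so $|A_v\setminus P'|\ge\Delta-m\ge\Delta/2\ge2Kb$. Finally, $|P'\setminus A_v|=m_v<H$. Proposition 4 gives
$$m_{r_{i+3}}\le m_v\le\frac{2K^6Hk}{\Delta}\le\frac{4K^6Hb}{\Delta^2}\,m\le\frac m2 .$$
After $\lceil\log_2H\rceil$ such steps, no pair of $P_t$ remains outside the current state. ∎

## 4 Evaluation

This section compares fixed and optimal expansions with the benchmark $\gamma_B$. The following two estimates are proved in Appendices C and D.

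**Proposition 6** (Fixed expansions). Every fixed $t$ with $|t|\le B$ has $\mathbb EF(t)\ge\gamma_B-K^2-o(1)$. Every spread expansion has $\mathbb EF(t)\le\gamma_B+O(B\log H)$. The same upper bound holds if each seat goes to an independent uniform hospital.

**Proposition 7** (Gain from hindsight). $\mathbb E\,\mathrm{OPT}\le\gamma_B-\sqrt{HB}/(50K^2)$.

*Proof of Theorem 1.* Use the tape of the round-by-round run, and assume the events of Proposition 3 and Theorem 5. Put $\Lambda=K^6\sqrt{HB}\le D$.

Let $r$ be the last round with $|A_r|\le T_B-\Lambda$. It exists because $T_B>2D$. It is not the final round, because $|A_\infty|\ge T_0-K^2$. A round adds at most $D$ pairs, so $|A_r|>T_B-2D>T_{KB}$. Thus $z(A_r)\le KB$, which in turn gives $|A_r|>T_B-\Lambda-KB$.

Suppose that $\mathrm{OPT}\le|A_r|$. Theorem 5 with $b=KB$ gives a round $r'$ with
$$z(A_{r'})\le z(P_{t^*})\le B,\qquad |A_{r'}|\le T_B-\Lambda+\Lambda/\sqrt K<T_B-K^2 .$$
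This is impossible, since reaching $z\le B$ takes $T_B$ draws, of which at most $K^2$ are repeats. Hence whp
$$\mathrm{OPT}>|A_r|>T_B-2\Lambda.$$
Together with Proposition 7, this proves (a). Part (b) follows from (a) and Proposition 6.

For (c), let $\rho$ be the first round with $|A_\rho|\ge F(t)$. Then $\rho>r$, so $z(A_\rho)\le KB$ and $|A_\rho|\le F(t)+KB$. Apply Theorem 5 at round $\rho$ to both $t$ and $t^*$. It gives $|P_t\cup P_{t^*}|\le F(t)+2\Lambda/\sqrt K$, and therefore
$$|P_t\triangle P_{t^*}|=2|P_t\cup P_{t^*}|-F(t)-\mathrm{OPT}\le F(t)-\mathrm{OPT}+\Lambda.$$
Every resident whose two hospitals differ contributes a pair to this symmetric difference. ∎

**Remark 1** (Implication). By (1) and the bounds of Appendix C, a spread expansion improves on no expansion by at least $(1-o(1))H\sum_{j\le B}1/j$ in expectation. Optimal placement adds only $o(H)$ throughout our range of $B$. A random play from the root of the iterative tree of Abe et al. gives each seat to an independent uniform hospital. After one such play, no further search, with any tree or any ordering of hospitals, can gain more than $\tilde O(\sqrt{HB})$ in expectation.

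The coupon-collector coupling holds whatever the hospitals' rankings are. Theorem 1 does not, as the next proposition shows. Its proof is in Appendix E.

**Proposition 8** (Common ranking). Let $q=B=1$, and suppose instead that all hospitals share one fixed ranking. Then every fixed one-seat expansion has $\mathbb E[F(t)-\mathrm{OPT}]\ge(2/15-o(1))H$.

## 5 Conclusion

In balanced uniform markets with many hospitals of fixed capacity, optimizing the location of $B$ extra seats is worth $\tilde\Theta(\sqrt{HB})$ in total rank. The result is asymptotic, and its logarithmic factors are large. It does not cover a few large hospitals or correlated resident preferences, both of which occur in the experiments of Abe et al. Future work includes (1) finding the exact logarithmic factor and (2) determining how much correlation among the hospitals' rankings is needed to break the law.

## A Proof of Proposition 3

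(a) Put $\lambda=\ln^{3/2}H$ and $T^*=\lfloor\lambda H\rfloor$. By Chernoff bounds, whp the first $T^*$ draws hit every hospital between $q$ and $K$ times. The run then ends by time $T^*$.

Give each draw an independent uniform score in $[0,1]$, and let hospitals rank proposals by these scores. Call a draw *high* if its score exceeds $1-\theta$, where $\theta=1/(10\lambda)$. Whp at most $H/4$ of the first $T^*$ draws are high.

Fix a resident. Consider one of her first $K$ draws, made by time $T^*$ and while at most $H/4$ draws have been high. Given the past, with probability at least $\theta/2$ it is high and goes to a hospital that is new to her and has had no high draw. With conditional probability at least $1-T^*\theta/H\ge9/10$, that hospital gets no other high draw by time $T^*$, so she does not draw again by then. Outside the two exceptional events above, she therefore reads more than $K$ draws with probability at most $(1-\theta/3)^K=H^{-\omega(1)}$.

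A resident who has read at most $K$ draws makes a repeat with conditional probability at most $K/H$. The number of such repeats by time $T^*$ is dominated by $\mathrm{Bin}(T^*,K/H)$, which is whp at most $K^2$.

(b) At time $T_{KB}$, at least $KB/q$ hospitals have a vacancy. The next $2D$ draws miss each of them with probability at least $e^{-3q}$. By negative association and a Chernoff bound, more than $B$ of them are missed, except with probability $e^{-\Omega(KB)}$. ∎

## B Proof of Proposition 4

We use a first-moment count. It is a conditional variant, allowing defects, of the counts of stable matchings by Knuth [1976] and Pittel [1989].

Let $W=A_r$ for a fixed $r$. Its *history* consists of its ordered segments and each hospital's relative ranking of its pairs in $W$. Given the history, the remaining parts of the lists and the extensions of the hospitals' rankings are independent and uniform.

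A *trace* of length $m$ assigns a hospital to each of the labels $1,\dots,m$ and inserts the labels into those hospitals' rankings. It does not record which resident made which proposal. Let $\mathbb Q$ be the law under which the hospitals are independent and uniform and the insertions are uniform. A state $P\supseteq W$ with $m$ new pairs has a trace, defined up to relabeling.

**Lemma 9** (Counting states). Condition on the history of $W$. Fix $Z\subseteq W$, integers $k,m\ge0$, and a set $\mathcal E$ of traces of length $m$ that is invariant under relabeling. The expected number of short states $P\supseteq W$ with $m$ new pairs, $|\delta(P)\triangle Z|\le k$ and trace in $\mathcal E$ is at most
$$H^{2k}e^{2qK^2}\,\mathbb Q(\mathcal E).$$

*Proof.* We may assume $|W|+m\le DK$. A *linking* distributes the $m$ labels into ordered, possibly empty, lists appended to the residents' segments. We allow only linkings whose segments have length at most $K$. In the actual market, each linking produces a state and a trace. Each short state with $m$ new pairs is produced by exactly $m!$ linkings.

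For a fixed linking, each new hospital is uniform over at least $H-K$ possibilities. The probability of producing a given trace $\omega$ is therefore at most
$$(1-K/H)^{-m}\,\mathbb Q(\omega)\le e^{2qK^2}\mathbb Q(\omega).$$

Now fix $\omega$. It determines $R(P)$ as a subset of $W\sqcup\{1,\dots,m\}$. There are at most $(DK+1)^k\le H^{2k}$ choices for $\delta(P)$, and each determines $N(P)=R(P)\triangle\delta(P)$. A linking is determined by the map that sends each label to its predecessor. This map is a bijection onto $N(P)\setminus N(W)$, so at most $H^{2k}m!$ linkings qualify for $\omega$. Sum over $\omega\in\mathcal E$ and divide by $m!$. ∎

We now prove the proposition. It is trivial for $k>H^2$, so only polynomially many tuples $(u,v,Z,k)$ matter. Fix one.

**Step 1: few possible intersections.** Let $\mathcal I$ be the family of short states $I\supseteq A_u$ with $|\delta(I)\triangle Z|\le4k$. Summing Lemma 9 over $m$ gives $\mathbb E|\mathcal I|\le H^{8k+2}e^{2qK^2}\le e^{3qK^2k}$. By Markov's inequality, whp $|\mathcal I|\le e^{4qK^2k}$.

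**Step 2: long extensions cannot avoid a large set.** Condition on the history of $A_v$. It determines the members of $\mathcal I$ that lie inside $A_v$. We may assume that there are at most $e^{4qK^2k}$ of them, that $A_v$ is short, and that $n_h(A_v)\le K$ for all $h$.

For such a member $I$, let $Y(I)$ be the set of hospitals that hold in $A_v$ a pair outside $I$. For a trace of length $m$ over $A_v$, let $X$ count the hospitals of $Y(I)$ that rank a new proposal first.

Under $\mathbb Q$, each hospital is hit with probability at least $\min(m,H)/(2H)$. Given the labels' hospitals, each hit hospital independently ranks a new proposal first with probability at least $1/(K+1)$. Negative association gives
$$\mathbb Q(X\le k)\le2^k\,\mathbb E_{\mathbb Q}2^{-X}\le2^k\exp\Big(-\frac{|Y(I)|\min(m,H)}{8HK}\Big).$$

Suppose that $|Y(I)|\min(m,H)>K^4Hk$. Consider the short states $U\supseteq A_v$ with $m$ new pairs, $|\delta(U)\triangle\delta(A_v)|\le2k$ and $X\le k$. By Lemma 9, their expected number is at most $\exp(-K^3k/8+O(K^2k))$. Summing over $I$ and $m$ leaves a bound of the same form. So whp no such $I$, $m$ and $U$ exist.

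**Step 3: application to $P'$.** Take $I=A_v\cap P'$ and $U=A_v\cup P'$, and apply Proposition 2 with $P=A_v$, so that $s\le k$. Part (b) gives $I\in\mathcal I$. Part (a) gives $|\delta(U)\triangle\delta(A_v)|\le2k$. A new pair ranked first in $U$ is held in $P'$, so part (c) gives $X\le k$. By Step 2,
$$|Y(I)|\cdot\min(|P'\setminus A_v|,H)\le K^4Hk.$$

Put $f=|A_v\setminus P'|$. At least $f/K$ residents have their last pair of $A_v$ outside $P'$. All but at most $z(A_v)\le f/(2K)$ of these pairs are held. Hence $|Y(I)|\ge f/(2qK)\ge f/K^2$, and the proposition follows. ∎

## C Proof of Proposition 6

For fixed $t$, consider a run with capacities $q+t_h$. It ends with $z\le B$, so it reads at least $T_B$ draws. These are among the draws read without expansion, so whp at most $K^2$ of them are repeats. This proves the lower bound. The same argument gives $\mathbb EF(0)\ge\gamma_0-K^2-o(1)$.

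Now let $t$ be spread. At time $T_B$ there are $B+J$ free seats, where $J$ counts the expanded hospitals with at most $q$ draws. The run ends when $B$ seats are free. Until then, more than $B/(q+1)$ hospitals have a free seat. By symmetry of the tape,
$$\mathbb EF(t)\le\gamma_B+\frac{(q+1)H}{B}\,\mathbb EJ=\gamma_B+(q+1)\,\mathbb EV,$$
where $V$ counts all hospitals with at most $q$ draws at time $T_B$.

At most $B$ hospitals have fewer than $q$ draws. Suppose that a hospital gets its $q$th draw at time $T_j$, where $j\ge B$. While $i$ original seats are vacant, the next of them is filled before this hospital is drawn with probability at most $i/(i+1)$. So it gets no further draw by time $T_B$ with probability at most $(B+1)/(j+1)$. Summing over $j$ gives $\mathbb EV=O(B\log H)$.

If the seats are placed independently, let $B'$ be the number of distinct hospitals that receive one. Then $\mathbb E[B-B']\le B^2/H$. By (1),
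$$\gamma_{B'}-\gamma_B\le qH\sum_{j=B'+1}^B\frac1j\le qH\,(B-B')\,\frac{1+\ln B}{B},$$
which has expectation $O(B\log H)$. Discard the duplicate seats and use the monotonicity of $F$. ∎

## D Proof of Proposition 7

We use a run that raises one admission cutoff at a time, as in the cutoff description of stable matchings [Azevedo and Leshno, 2016]. We then delete moves that turn out to be unnecessary.

**The run.** Each resident initially sits at her first choice. Each hospital gets one *token* for every resident beyond $q$, and the tokens take turns in cyclic order.

In a token's turn, its hospital dismisses its worst sitting resident. She goes down her list and sits at the first hospital that ranks her above everyone who has left or passed it. If that hospital now has more than $q$ residents, the token moves there. Otherwise the token is removed.

After any sequence of turns, there are $z$ tokens. A hospital that someone has left or passed has at least $q$ sitting residents, all ranked above her. So the assignment is stable when each hospital gets one extra seat per token. If there are $B$ tokens, $\mathrm{OPT}$ is therefore at most the number of proposals made. In particular, $\mathrm{OPT}\le T_B$ on the event of Proposition 3, which we assume from now on.

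**Few collisions.** The *window* consists of the last $w=\lfloor\sqrt{HB}/10\rfloor$ draws up to time $T_B$. By Proposition 3(b), it begins after the first choices have been made, and at most $KB$ tokens are present during it.

A *collision* is a pair of window draws at the same hospital in which the later draw fills no vacancy. To bound their expected number, condition only on the times and hospitals of the draws that fill vacancies. These determine the window and the event of Proposition 3(b). The other draws are then independent and uniform over the currently full hospitals, of which there are at least $H/2$ during the window. The expected number of collisions is at most $w^2/H\le B/100$. So with probability at least $0.9$ there are at most $B/4$.

Call one of the $B$ surviving tokens *clean* if none of its window draws shares a hospital with another window draw. Surviving tokens fill no vacancies, so each one that is not clean takes part in a collision. Hence, with probability at least $0.9$, at least $B/2$ tokens are clean.

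**Deleting turns.** A turn uses at most $K$ draws. So in every stretch of $2K^2B$ window draws, each token that remains present makes a complete turn. Delete all turns of clean tokens that begin after the first such stretch.

A turn that begins after this stretch involves only its token's current hospital and the hospitals that it draws. All of these were drawn by that token within the window. By cleanness, the deleted turns and the retained turns that begin after the stretch involve disjoint sets of hospitals. The outcome of a turn depends only on who sits at, or has left or passed, the hospitals that it involves. Thus the retained turns proceed exactly as before and again leave $B$ tokens.

Each turn contains a proposal, so the deletion saves at least
$$\frac B2\Big(\frac{w}{2K^2B}-2\Big)=(1-o(1))\frac{\sqrt{HB}}{40K^2}$$
proposals. Taking expectations completes the proof. ∎

## E Proof of Proposition 8

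With a common ranking, the residents choose in order. A resident who faces $j$ available hospitals has expected rank $(H+1)/(j+1)$. Under a fixed one-seat expansion, the $i$th resident faces at most $H-i+2$ hospitals, so
$$\mathbb EF(t)\ge(H+1)\sum_{j=3}^{H+2}\frac1j.$$
Without expansion, the first $H-2$ residents have expected total rank $(H+1)\sum_{j=4}^{H+1}1/j$. As $1/3-1/5=2/15$, it suffices to place the last two residents, $d$ and then $d'$, at expected cost $(1/5+o(1))H$ without disturbing the others.

The first $H-2$ residents leave two hospitals vacant. Let $S$ be the set of hospitals to which they made exactly one proposal. A seat added in $S$ does not affect these residents.

We claim that $|S|\to\infty$ in probability. For fixed $c$, count the hospitals drawn exactly once by time $H\ln H-cH$ and not in the next $2cH$ draws. By Chebyshev's inequality, their number is $(e^{-c}+o(1))\ln H$ in probability. The time $T_2$ has mean $H\ln H+O(H)$ and variance $O(H^2)$, so for large $c$ it lies between these two times with probability $1-O(c^{-2})$. The claim follows.

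Let $X$ and $X'$ be the best ranks that $d$ and $d'$ give to a vacant hospital.

- If $X\le X'$, let $S'$ consist of the hospitals of $S$ that $d$ ranks after position $X$. Add the seat at the favorite hospital of $d'$ in $S'$. Then $d$ gets rank $X$. Since $|S'|\to\infty$ in probability and $S'$ is independent of the list of $d'$, her rank contributes $o(H)$ in expectation.
- If $X>X'$, add the seat at the favorite hospital of $d$ in $S$, whose expected rank is $o(H)$. Except with probability $o(1)$, she prefers it to both vacant hospitals and takes it. Then $d'$ gets rank $X'$.

The exceptional events cost $o(H)$ in expectation. The expected cost of the two residents is therefore at most $\mathbb E\min(X,X')+o(H)=(1/5+o(1))H$. ∎
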